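# Resilient Control over Two Quantized Channels under Denial-of-Service: Rate Thresholds and the Cost of Missing Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exponential stabilization of a noise-free, controllable and observable linear plant with a known initial bound, when its output and input channels are both quantized and subject to Denial-of-Service (DoS) attacks. Attack duration and frequency are bounded cumulatively from the initial time, and encoders and decoders may have memory. Let $h>0$ be the entropy of the plant and $R_y,R_u$ the channel rates. If one attack of duty ratio $d$ blocks both channels, stabilization is possible exactly when $h<(1-d)\min\{R_y,R_u\}$, at any attack frequency and without acknowledgments (ACKs). If the channels are attacked independently with ratios $d_y,d_u\in(0,1)$, the exact condition with ACKs is $h<(1-d_u)\min\{(1-d_y)R_y,R_u\}$. Without ACKs, this threshold is strictly smaller at every pair of finite rates. A faster input channel compensates when $d_y\le 1/2$ and the attack frequency is small enough. An output rate with relative margin $\varepsilon$ over the ACK-based minimum then suffices, and the necessary and the sufficient input rates both equal $\frac{h}{1-d_u}\big(\ln\frac1\varepsilon+O(1)\big)$. When $d_y>1-1/e$, no input rate compensates fully.

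**Index terms.** Denial-of-Service attacks, quantization, data rate, deadbeat control, acknowledgment-free protocol.

## I. Introduction

A remote controller depends on two links, one from the sensor and one to the actuator. Each carries finitely many bits, and each can be jammed. De Persis and Tesi [2] described such Denial-of-Service (DoS) attacks by their frequency and duration, and showed that stability survives when both are small.

Without attacks, the least rate needed for stabilization is the entropy of the plant [3], [4]. Random dropouts were treated in [5], and memoryless noise on both links in [6]. Under DoS, Feng et al. [7] obtained eigenvalue-based sufficient rates for state feedback over one attacked channel with acknowledgments (ACKs). Wakaiki et al. [8] gave sufficient conditions for quantized output feedback, and Zhao et al. [9] for switched systems with and without ACKs.

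The closest work is that of Liu, Sun, Wang, Bullo and Chen [1], where both channels are quantized and attacked. They combine a deadbeat gain with an input channel that runs faster than the output channel. Their main result [1, Thm. 1] is a sufficient condition, in terms of matrix norms, on the quantization levels and on the attack duration and frequency. In their example it tolerates a duty ratio of only about $0.27$, even with unlimited quantization levels. It also requires every attack to block both channels at once, which is how the encoders stay synchronized without ACKs.

The goal of this paper is to replace that condition by a necessary and sufficient one, and then to remove the assumption of a shared attack. The second step changes the problem. The two channels need never be open together, and a sender may go a long time without learning what was received. The contributions are as follows.

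- **c1)** For the attack model of [1], we find the exact stabilizability condition and the supremal decay rate. Neither depends on the attack frequency or on ACKs (Thm. 1).
- **c2)** For independent attacks, we find the exact condition with ACKs (Thm. 2). When both duty ratios are positive, ACK-free protocols fall strictly short of it at all finite rates (Thm. 3).
- **c3)** For independent attacks of sufficiently low frequency, we construct an ACK-free protocol (Thm. 4). If the output duty ratio is at most $1/2$, it works at every output rate above the ACK-based minimum, and its input rate is optimal to leading order as that minimum is approached (Cor. 1).

The protocols use an exact model, noise-free samples, and more computation at the plant than the uniform quantizers of [1]. For independent attacks without ACKs, the threshold at a fixed input rate is bounded on both sides but is not determined exactly.

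Several tools are borrowed. The deadbeat frame is from [1], and signalling to the sensor through the plant is due to Sahai and Mitter [10]. Tree codes are due to Schulman [11], and random Toeplitz versions were used for control in [12]. The layered code and the entropy inequality behind Thm. 3 come from priority encoding [13], [14]. Two-hop streaming with a fixed decoding delay is studied in [15], [16], and the relay in [16] also forwards its erasure pattern.

*Notation:* $|\cdot|$ is the maximum norm of a vector or the size of a set, $a_+=\max\{a,0\}$, $\log=\log_2$, and $H$ is Shannon entropy. The letter $c$ denotes constants that may change from line to line. They never depend on time, the initial state, or the particular attack.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. *Frame* $q$ is the interval $[q\Delta,(q+1)\Delta)$, and $x_q=x(q\Delta)$, $y_q=y(q\Delta)$. In each frame a zero-order hold applies $\eta$ values $u_{q,0},\dots,u_{q,\eta-1}$, each for time $\delta=\Delta/\eta$. Put
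$$A_d=e^{A\delta},\qquad B_d=\int_0^\delta e^{As}B\,ds,\qquad F=A_d^\eta .$$

**Assumption 1** (Controllability and observability). There is a gain $K$ with $(A_d+B_dK)^\eta=0$, and $(C,F)$ is observable.

**Assumption 2** (Initial state bound). A number $E>0$ with $|x_0|\le E$ is known.

As in [1], As. 1 holds for a controllable and observable plant when sampling is non-pathological and $\eta$ is the controllability index of $(A_d,B_d)$.

A *protocol* consists of three deterministic rules. In every frame $q$:

- The *sensor* sends one of $N_y\ge2$ symbols over the output channel, as a function of $y_0,\dots,y_q$.
- The *controller* sends one of $N_u\ge2$ symbols over the input channel, as a function of what it received in frames $0,\dots,q$.
- The *actuator* chooses the inputs $u_{q,k}$ as a function of what it received in frames $0,\dots,q$.

The receiver of a jammed channel sees an erasure. In an *ACK-based* protocol, each sender is also told after each frame whether its symbol was delivered. Otherwise the protocol is *ACK-free*. The rates are $R_y=\log N_y$ and $R_u=\log N_u$.

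A protocol *achieves* the decay rate $\sigma>0$ if, for some $\Omega$,
$$|x(t)|\le\Omega Ee^{-\sigma t}\tag{2}$$
for all $t\ge0$, all $|x_0|\le E$ and all admissible attacks. The plant is *exponentially stabilizable* if some $\sigma>0$ is achievable.

Let $\xi_1,\dots,\xi_{n_x}$ be the coordinates of $x$ in a real Jordan basis of $A$. Let $\alpha_i$ be the real part of the eigenvalue associated with $\xi_i$. For $t\ge0$,
$$\frac{\max_i e^{\alpha_it}|\xi_i|}{c(1+t)^{n_x}}\le|e^{At}x|\le c(1+t)^{n_x}\max_ie^{\alpha_it}|\xi_i|.\tag{3}$$
Define
$$r_i(\sigma)=\frac{\Delta(\alpha_i+\sigma)_+}{\ln2},\qquad h(\sigma)=\sum_ir_i(\sigma).$$
Thus $h(0)$ is the entropy of the plant in bits per frame.

### B. Denial-of-Service attack

An attack on a channel is a set of jammed frames. Among the first $q$ frames, let $\Phi_d(q)$ count the jammed frames. Let $\Phi_f(q)$ count the *bursts*, that is, the maximal runs of jammed frames.

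**Assumption 3** (DoS frequency). $\Phi_f(q)\le\kappa_f+q/\nu_f$ for all $q$, where $\kappa_f\ge0$ and $2\le\nu_f<\infty$.

**Assumption 4** (DoS duration). $\Phi_d(q)\le\kappa_d+dq$ for all $q$, where $\kappa_d\ge0$ and $0\le d<1$.

This is the model of [1], [8], with duty ratio $d=1/\nu_d$. A protocol may depend on these constants. Under *shared attacks*, the same frames are jammed on both channels. Under *independent attacks*, each channel has its own attack satisfying As. 3–4, with duty ratios $d_y$ and $d_u$. We write $p=1-d$, $p_y=1-d_y$ and $p_u=1-d_u$.

*Remark 1.* The necessity proofs use attacks indexed by a large integer $s$. Each has a bounded number of bursts, all starting after a time proportional to $s$, so As. 3 holds for large $s$. To check As. 4, it suffices to show that at least $(1-d)q$ of the first $q$ frames are delivered, for every $q$. The bursts are long, so these proofs do not apply to the model of [2], which constrains every time window.

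## III. Shared Attacks on the Input and Output Channels

This section treats the setting of [1, Thm. 1]. Its quantizer and actuator are used again in Section IV.

### A. Quantizer

Fix $\sigma'>0$ with $h(\sigma')>0$, and a cube in Jordan coordinates that contains $\{|x|\le E\}$. Expand each coordinate of $x_0$ in binary relative to this cube. If $r_i(\sigma')>0$, give the $m$-th digit of coordinate $i$ the due time $m/r_i(\sigma')$. Listing these digits by due time gives the *digit sequence* of $x_0$. Each finite prefix specifies a *cell*, which is a closed box with nonempty interior.

At most $h(\sigma')q$ digits are due by time $q$. Hence a prefix of length at least $h(\sigma')q-c$ contains at least $r_i(\sigma')q-c$ digits of each coordinate $i$. By (3), any two points $x,x'$ of its cell satisfy
$$|F^q(x-x')|\le c(1+q)^{n_x}e^{-\sigma'q\Delta}.\tag{4}$$

### B. Controller architecture

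The input is zero in the first $n_x$ frames, so the sensor recovers $x_0$ by observability. The network then carries the digit sequence to the actuator.

The actuator keeps a point $\hat x_q$, initially $0$. If frame $q$ is jammed on the input channel, it sets $\hat x_{q+1}=\hat x_q$. If frame $q\ge n_x$ is delivered, it decodes a prefix from its *record* of earlier receptions and picks $\hat x_{q+1}$ in the corresponding cell. In both cases it applies
$$u_{q,k}=K(A_d+B_dK)^k\omega_q,\qquad \omega_q=F^q(\hat x_{q+1}-\hat x_q).\tag{5}$$
This input steers $\omega_q$ to zero in one frame. Therefore $x_{q+1}=F(x_q-\omega_q)$, and by induction
$$x_q=F^q(x_0-\hat x_q).\tag{6}$$

As in [1], the input is zero in jammed frames. The content of a frame is used only in later frames, so the input symbol may be sent as $\eta$ packets spread over the frame.

The freedom in choosing $\hat x_{q+1}$ is used for signalling. For each $q$ there are finitely many records, and $CF^{q+1}\ne0$. By induction on $q$, assign to each record a point of its cell such that the images of these points under $CF^{q+1}$ are distinct, nonzero, and different from the images of all points assigned in earlier frames. This is possible because cells have nonempty interior.

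The sensor can compute $CF^{q+1}\hat x_{q+1}=CF^{q+1}x_0-y_{q+1}$. It thereby obtains a *report*: it learns whether frame $q$ was delivered on the input channel and, if so, the actuator's record before that frame.

It remains to design a *digit scheme*, meaning communication rules by which a sensor that receives these reports conveys correct prefixes of an arbitrary binary sequence. Let $D(q)$ be the length of the prefix decoded in the last delivered frame before frame $q$, or $0$ if there is none. The scheme has *throughput* $R$ if $D(q)\ge Rq-c$ for all $q$, all sequences and all admissible attacks.

### C. Stability analysis

**Theorem 1.** Consider system (1) under As. 1–4 with shared attacks.

i) If $h(\sigma)<p\min\{R_y,R_u\}$, an ACK-free protocol achieves $\sigma$.

ii) If any protocol achieves $\sigma$, with or without ACKs, then $h(\sigma)\le p\min\{R_y,R_u\}$.

In particular, with or without ACKs, the plant is exponentially stabilizable if and only if
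$$d<1-\frac{h(0)}{\min\{R_y,R_u\}}.\tag{7}$$

The proof rests on two lemmas. The first turns throughput into decay.

**Lemma 1.** If a digit scheme has throughput $R>h(\sigma)$, then $\sigma$ is achievable. The protocol is ACK-free if the scheme uses no ACKs beyond the reports.

*Proof.* Choose $\sigma'>\sigma$ with $0<h(\sigma')\le R$, and use the construction above. Both $x_0$ and $\hat x_q$ lie in the cell of the first $D(q)$ digits. So (4) and (6) give $|x_q|\le ce^{-\sigma q\Delta}$. Since $\omega_q=x_q-F^{-1}x_{q+1}$, the inputs (5) obey a bound of the same form. This gives (2) between sampling instants as well. ∎

The second lemma shows that decay forces the actuator to learn the digits. Fix $\sigma$, a horizon $Q$, and a cube in Jordan coordinates contained in $\{|x|\le E\}$. Relative to this cube, let the first $\lfloor r_i(\sigma)Q\rfloor$ digits of each coordinate $i$ of $x_0$ be independent fair bits, and let the other digits be zero.

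For $q\le Q$, let $W_q$ collect the first $\lfloor r_i(\sigma)q\rfloor$ digits of each coordinate $i$. Then $W_q$ is a function of $W_{q'}$ for $q\le q'$, and
$$H(W_q)\ge h(\sigma)q-n_x.\tag{8}$$
Below, $Q$ is always taken larger than all times involved.

**Lemma 2.** Let a protocol achieve $\sigma$. Suppose that, under some admissible attack, a function $V$ of $x_0$ determines the input on $[0,q\Delta)$. Then $H(W_q\mid V)\le c\log(q+2)$, with $c$ independent of $Q$ and $V$.

*Proof.* Two initial states with the same value of $V$ receive the same input. By (2), they satisfy $|F^q(x_0-x_0')|\le2\Omega Ee^{-\sigma q\Delta}$. By (3), whenever $r_i(\sigma)>0$, their $i$-th coordinates differ by at most $c(1+q)^{n_x}2^{-r_i(\sigma)q}$. So each value of $V$ is compatible with only polynomially many values of $W_q$. ∎

*Proof of Theorem 1.* i) Let $N=\min\{N_y,N_u\}$. The sensor packs every $\lfloor T\log N\rfloor$ digits into $T$ symbols from an alphabet of size $N$. It repeats each symbol until a report confirms delivery. The controller forwards each symbol in the frame in which it arrives.

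Since the attack is shared, each delivered frame brings the actuator the next symbol. The throughput is $p\lfloor T\log N\rfloor/T$, which exceeds $h(\sigma)$ for large $T$. Now apply Lem. 1.

ii) Jam the frames in $[s,q)$, where $q=\lfloor s/p\rfloor$. This attack is admissible for large $s$. The input on $[0,q\Delta)$ is determined by the actuator's record of the first $s$ frames, which takes at most $N^s$ values. By (8) and Lem. 2,
$$h(\sigma)s/p\le s\log N+O(\log s).$$
Divide by $s$ and let $s\to\infty$.

Condition (7) is sufficient because $h$ is continuous. If $A$ is not Hurwitz, then $h(\sigma)>h(0)$ for every $\sigma>0$, so (7) is also necessary. If $A$ is Hurwitz, (7) holds trivially. ∎

*Remark 2.* The protocol of [1] has $N_y=N_3^{n_y}$ and $N_u=N_2^{\eta n_u}$, where $N_2,N_3$ are its quantization levels. Its third quantized signal is identically zero. By Thm. 1, no design with these alphabets tolerates more than (7), and every duty ratio satisfying (7) is tolerated at every attack frequency.

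## IV. Independent Attacks on the Input and Output Channels

Throughout this section, $d_y,d_u\in(0,1)$.

### A. Stabilization under an acknowledgment-based protocol

**Theorem 2.** Consider system (1) under As. 1–4 with independent attacks, and let
$$\mathcal C=p_u\min\{p_yR_y,R_u\}.$$
An ACK-based protocol achieving $\sigma$ exists if $h(\sigma)<\mathcal C$, and only if $h(\sigma)\le\mathcal C$. The plant is exponentially stabilizable with ACKs if and only if $h(0)<\mathcal C$.

*Proof.* For necessity, jam the output channel on $[\lceil p_ys\rceil,s)$ and the input channel on $[s,q)$, where $q=\lfloor s/p_u\rfloor$. The actuator's record of the first $s$ frames determines the input on $[0,q\Delta)$. It takes at most $\min\{N_y^{\lceil p_ys\rceil},N_u^s\}$ values. Then (8) and Lem. 2 give $h(\sigma)\le\mathcal C$.

For sufficiency, choose integers $T$ and $P$ with
$$Th(\sigma)/p_u<P\le\min\{p_y\lfloor TR_y\rfloor,\,TR_u\}.$$
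Both senders use blocks of $T$ symbols and repeat each symbol until it is acknowledged. The sensor puts $\lfloor TR_y\rfloor$ digits in each block, so at frame $q$ the controller holds at least $Pq/T-c$ digits.

The controller first sends $j_0$ dummy blocks, and then puts the next $P$ digits in each block. Its block number $j\ge0$ starts no earlier than frame $jT$. Hence, for a large constant $j_0$, the required digits are always available. The throughput is $p_uP/T>h(\sigma)$, and Lem. 1 applies. The last assertion follows as in Thm. 1. ∎

The product $p_yp_u$ appears because the attacker can spend the two budgets one after the other.

### B. Limits of acknowledgment-free protocols

**Theorem 3.** Consider system (1) under As. 1–4 with independent attacks. Suppose an ACK-free protocol achieves $\sigma$, and $g:=h(\sigma)/p_u>0$. Then
$$\min\{p_yR_y,R_u\}\ \ge\ g\Big(1+\frac{d_yd_u}{p_u}\,e^{-R_u/g}\Big).\tag{9}$$
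Moreover, with $\vartheta=\min\{d_y/p_y,\,d_u/p_u\}$,
$$p_yR_y\ \ge\ g\Big(1+\vartheta\big(e^{-p_yR_y/g}-p_y\big)\Big).\tag{10}$$

With ACKs, $\min\{p_yR_y,R_u\}>g$ is enough. So (9) shows a strict loss at all finite rates. If $d_y>1-1/e$, then (10) keeps $p_yR_y/g$ above a constant larger than $1$ that does not depend on $R_u$.

Both inequalities come from an interval in which a sender cannot learn which of its symbols arrive. The next lemma measures the resulting loss. It uses Han's inequality [17, Thm. 17.6.1]: for discrete variables $X_1,\dots,X_M,V$, the average
$$f_j(V)=\binom Mj^{-1}\sum_{|J|=j}\frac{H(X_J\mid V)}{j},\qquad X_J=(X_i)_{i\in J},$$
is nonincreasing in $j$. This conditional form follows from the usual one by averaging over the values of $V$.

**Lemma 3.** Let a protocol achieve $\sigma$, and let $\ell,v,R>0$ and $\mu\in\mathbb R$. Suppose that for each $M$ and all large $s$ there are an integer $m=\ell s/M+O(1)$, times $q_1\le\dots\le q_M=O(s)$, and functions $Y,X_1,\dots,X_M$ of $x_0$ such that:

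a) each $X_i$ takes at most $2^{Rm}$ values;

b) $h(\sigma)q_j-H(Y)\ge vjm-\mu s-O(1)$ for each $j$;

c) for each nonempty $J\subseteq\{1,\dots,M\}$, there is an admissible attack under which $(Y,X_J)$ determines the input on $[0,q_{|J|}\Delta)$.

Then $\mu\ge v\ell e^{-R/v}$.

*Proof.* Fix $M$. Put $V_0=Y$, $V_j=(Y,W_{q_j})$, $a_0=0$ and $a_j=H(W_{q_j}\mid Y)$. For $|J|=j$, condition c) and Lem. 2 give
$$H(X_J\mid V_{j-1})-H(X_J\mid V_j)=I(X_J;W_{q_j}\mid V_{j-1})\ge a_j-a_{j-1}-O(\log s).$$
Average over $J$, divide by $j$, and sum over $j$ using $f_j(V_j)\ge f_{j+1}(V_j)$. This yields
$$Rm\ge f_1(V_0)\ge\sum_{j=1}^M\frac{a_j-a_{j-1}}{j}-O(\log s).\tag{11}$$
Each of $a_1,\dots,a_M$ has a positive coefficient in this sum.

Take any $\zeta>(\mu/v)_+$. By (8) and b), $a_j\ge v(jm-\zeta s)_+$ for large $s$. Substitute these bounds in (11), divide by $m$, and let $s\to\infty$:
$$R\ge v\sum_{j=\lceil\zeta M/\ell\rceil+2}^{M}\frac1j .$$
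Letting $M\to\infty$ gives $R\ge v\ln(\ell/\zeta)$, that is, $\zeta\ge\ell e^{-R/v}$. Hence $(\mu/v)_+\ge\ell e^{-R/v}>0$. ∎

*Proof of Theorem 3.* To prove (9), put $q_0=\lfloor s/p_u\rfloor$ and $m=\lfloor d_y(q_0-s)/M\rfloor$. Split the window $[q_0-Mm,q_0)$ into $M$ blocks of $m$ frames. For $|J|=j$, let $q_j=\lfloor(s+jm)/p_u\rfloor$ and use the following attack.

- The output channel is jammed on $[\lceil p_ys\rceil,s)$ and on the window.
- The input channel is jammed on $[s,q_j)$, except on the blocks in $J$.

The output channel loses at most $d_ys$ frames by time $s$, and at most $d_ys+Mm\le d_yq_0$ by time $q_0$. The input channel delivers all of the first $s\ge p_uq_0$ frames, and it delivers $s+jm\ge p_uq_j$ frames by time $q_0$. So the attack is admissible.

Let $Y$ be the actuator's record of the first $s$ frames. Then $H(Y)\le s\min\{p_yR_y,R_u\}+O(1)$. Let $X_i$ consist of the symbols that the controller sends in block $i$. The controller receives neither symbols nor ACKs during the window, so $X_i$ is the same function of $x_0$ for every $J$. The actuator's record before frame $q_j$ is determined by $(Y,X_J)$. Lem. 3 now gives (9), with
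$$\ell=d_yd_u/p_u,\qquad v=g,\qquad R=R_u,\qquad \mu=\min\{p_yR_y,R_u\}-g.$$

To prove (10), put $m=\lfloor\vartheta s/M\rfloor$ and $L=Mm$. Split the window $[s,s+L)$ into $M$ blocks of $m$ frames. For $|J|=j$, let
$$\tau_j=\lfloor(s+jm)/p_y\rfloor,\qquad q_j=\lfloor(\tau_j-L)/p_u\rfloor.$$
The choice of $\vartheta$ gives $s\ge\max\{p_y,p_u\}(s+L)$, and hence $s+L\le\tau_j\le q_j$. The following attack is therefore admissible.

- The output channel is jammed on $[s,\tau_j)$, except on the blocks in $J$.
- The input channel is jammed on the window and on $[\tau_j,q_j)$.

Let $Y$ consist of the sensor's first $s$ symbols, and let $X_i$ consist of its symbols in block $i$. The actuator receives nothing during the window. So the plant output in the window does not depend on $J$, and neither does $X_i$.

The pair $(Y,X_J)$ determines the controller's symbols before $\tau_j$, and hence the input before $q_j$. Also
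$$h(\sigma)q_j=g(s+jm)/p_y-g\vartheta s+O(1).$$
Apply Lem. 3 with
$$\ell=\vartheta,\qquad v=g/p_y,\qquad R=R_y,\qquad\mu=R_y-g/p_y+g\vartheta,$$
and multiply by $p_y$ to obtain (10). ∎

### C. Stabilization under an acknowledgment-free protocol

For $0<\varepsilon<1$, define
$$\Lambda(\varepsilon)=\frac1\varepsilon\ln\frac1{1-\varepsilon}+\ln\Big(1+\frac{d_y}{\varepsilon p_yp_u}\Big),\qquad \bar R=p_yR_y\min\Big\{1,\frac{p_y}{d_y}\Big\}.$$

**Theorem 4.** Consider system (1) under As. 1–4 with independent attacks. Suppose that, for some $\varepsilon\in(0,1)$,
$$h(\sigma)<p_u\min\Big\{(1-\varepsilon)\bar R,\ \frac{R_u}{\Lambda(\varepsilon)}\Big\}.\tag{12}$$
Then there is a finite $\nu_0$, independent of $\kappa_d$ and $\kappa_f$, such that an ACK-free protocol achieves $\sigma$ whenever $\nu_f\ge\nu_0$.

We need a standard tree code [11], [12], and include the short proof.

**Lemma 4.** Let $0<\beta<1$, and let $k,P$ be positive integers with $k+3\le\beta P$. There is a causal map from sequences of $k$-bit words to sequences of $P$-bit words with the following property. If $n_0\le n$, and for every $i\le n_0$ at least $\beta(n-i+1)$ of the outputs $i,\dots,n$ are received, then the first $n_0$ inputs are determined.

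*Proof.* Map $(a_i)_{i\ge1}$ to $\big(\sum_{i\le n}G_{n-i}a_i\big)_{n\ge1}$, where the $G_j$ are independent uniform matrices over $\mathbb F_2$. If $a_1\ne0$, the outputs are independent and uniform, because output $n$ contains the fresh term $G_{n-1}a_1$.

Consider the event that, for some $t$ and some input with $a_1\neq0$, at least $\beta t$ of the first $t$ outputs vanish. Its probability is at most $\sum_{t\ge1}2^{kt}2^t2^{-\beta Pt}\le1/3$. Fix matrices outside this event. If two inputs consistent with the received outputs first differed at some $i\le n_0$, their shifted difference would contradict this choice. ∎

*Proof of Theorem 4.* We build a digit scheme in four steps.

**Step 1: Parameters.** By (12), there is $\gamma$ with
$$h(\sigma)<p_u\gamma,\qquad\gamma<(1-\varepsilon)\bar R,\qquad\gamma\Lambda(\varepsilon)<R_u.$$
For small $\theta>0$ and $i\in\{y,u\}$, put $\tilde d_i=(d_i+\theta)/(1-\theta)$ and $\tilde p_i=1-\tilde d_i$. Let $\tilde\Lambda$ be $\Lambda(\varepsilon)$ computed with these values. For an integer $T$, define
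$$\rho=1+\theta,\qquad T_0=\lceil4/\theta\rceil,\qquad T'=T+2T_0+1,\qquad \Gamma=\frac1{1-\varepsilon}\Big(1+\frac{\tilde d_y}{\tilde p_y\tilde p_u}\Big),$$
$$P=\lfloor TR_y\rfloor,\qquad P_1=\lfloor\tilde p_yP\rfloor-3,\qquad G=\tilde p_y\min\{P,\,P_1/\tilde d_y\}.$$
As $T\to\infty$ and then $\theta\to0$, we have $G/T\to\bar R$. So we can fix $\theta$ small, and then $T$ large, such that
$$G-2\theta P/\tilde p_u\ge\gamma T/(1-\varepsilon),\tag{13a}$$
$$\rho\gamma T\big(\tilde\Lambda+\varepsilon^{-1}\ln\rho\big)+\log_\rho\Gamma+1\le\lfloor TR_u\rfloor,\tag{13b}$$
$$\theta^2\gamma T/\rho>2/\tilde p_u,\tag{13c}$$
$$\tilde p_u\gamma T/(\rho T')>h(\sigma).\tag{13d}$$
Set $\nu_0=2T'/\theta$, and assume $\nu_f\ge\nu_0$.

**Step 2: Exchanging the loss histories.** From frame $n_x$ on, group the frames into *slots* $n=0,1,\dots$ of $T'$ frames. A slot contains, in order:

1. $T$ frames of payload on both channels;
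2. $T_0$ frames for a header from the sensor;
3. $T_0$ frames for a header from the controller;
4. one guard frame.

Unused frames carry a dummy symbol. A slot is *clean* on the output channel if its first $T+T_0$ frames are delivered there. It is clean on the input channel if all its frames are delivered there. A burst of length $t$ meets at most $t/T'+2$ slots. Hence at most $(d_i+\theta)n+c$ of the first $n$ slots are unclean on channel $i$.

Put $\chi_i(n)=1$ if, for every $j\le n$, at least $\theta(n-j+1)$ of the slots $j,\dots,n$ are clean on channel $i$. This forces slot $n$ itself to be clean. Otherwise put $\chi_i(n)=0$, and let the receiver discard the payload. The count $S_i(n)=\sum_{j<n}\chi_i(j)$ satisfies
$$S_i(n)\ge\tilde p_in-c.\tag{14}$$
Indeed, the last zero of $\chi_i$ before $n$ ends an interval in which more than a fraction $1-\theta$ of the slots are unclean. Remove that interval and repeat to its left. These disjoint intervals cover all the zeros, so there are at most $((d_i+\theta)n+c)/(1-\theta)$ zeros.

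If $\chi_u(n-1)=1$ and slot $n$ is clean on the input channel, then $\chi_u(n)=1$. Thus each run of zeros of $\chi_u$, except one starting at slot $0$, begins in a slot where a burst starts. At most $\theta n+c$ such runs begin before slot $n$.

Each header stream is encoded by Lem. 4, with $\beta=\theta$, one-bit inputs and $T_0$-bit outputs. In slot $n$ the controller encodes $\chi_y(n)$. The sensor encodes $\chi_u(n-1)$, which it knows from the reports, with $\chi_u(-1):=1$. This has two consequences.

- If $\chi_y(n)=1$, the controller learns $\chi_u(0),\dots,\chi_u(n-1)$.
- If $\chi_u(n)=1$, the actuator learns $\chi_y(0),\dots,\chi_y(n)$. The sensor learns them too, from the report of the guard frame.

**Step 3: The output channel.** Let $b(n)$ be the number of leading digits that the controller holds at the start of slot $n$, with $b(0)=0$. It will depend only on the earlier values of $\chi_y$ and $\chi_u$.

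A *session* starts at each slot $s$ with $\chi_u(s-1)=1$ and lasts until the next session starts. At slot $s$ the sensor knows both histories, and therefore knows $b(s)$. In that slot it sends the $P$ digits following position $b(s)$, uncoded. In slot $s+i$ of the session, $i\ge1$, it sends output $i$ of a code from Lem. 4. This code has $\beta=\tilde p_y$ and $P$-bit outputs, and it is applied to the digits following position $b(s)$ in words of $P_1$ bits.

If $\chi_y(n)=0$, put $b(n+1)=b(n)$. If $\chi_y(s)=1$, put $b(s+1)=b(s)+P$. If $\chi_y(s+i)=1$ with $i\ge1$, put
$$b(s+i+1)=\max\big\{b(s+i),\ b(s)+P_1\big(i-\lceil f/\tilde d_y\rceil\big)\big\},$$
where $f$ counts the zeros among $\chi_y(s+1),\dots,\chi_y(s+i)$.

The controller can decode these digits. The header tells it $s$. Also, an interval of $t\ge f/\tilde d_y$ coded slots contains at least $t-f\ge\tilde p_yt$ received ones, so Lem. 4 applies.

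The quantity $i-f/\tilde d_y$ decreases at each lost slot. Hence, for every slot $s+i$ of the session,
$$b(s+i+1)-b(s)\ge P_1(i-f/\tilde d_y)_+-P_1.\tag{15}$$

We compare $b$ with
$$\Psi(n)=S_y(n)/\tilde p_y-n+S_u(n),$$
which is at least $S_u(n)-c$ by (14). If $\chi_u(s)=1$, the session has one slot. Then $G\Psi$ increases by $G\chi_y(s)/\tilde p_y\le P\chi_y(s)$, and the right side is the increase of $b$.

If $\chi_u(s)=0$, at least $i$ of the first $i+1$ slots of the session have $\chi_u=0$. Over these slots, $G\Psi$ increases by at most
$$\frac{G}{\tilde p_y}(1+\tilde d_yi-f)\le P+P_1(i-f/\tilde d_y)_+ .$$
By (15), this exceeds the increase of $b$ by at most $2P$. Each session of this second kind starts a run of zeros of $\chi_u$.

Summing over sessions gives $b(n)\ge G\Psi(n)-2P\theta n-c$. With (14) and (13a), we obtain
$$b(n)\ge\frac{\gamma T}{1-\varepsilon}S_u(n)-c.\tag{16}$$

**Step 4: The input channel.** Let $j$ be the last slot before $n$ with $\chi_y(j)=1$, and put $\hat S(n)=S_u(j)$. If there is no such slot, put $\hat S(n)=0$. The controller knows $\hat S(n)$, which is nondecreasing and at most $S_u(n)$.

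By (14), $n\le j/\tilde p_y+c$ and $j\le\hat S(n)/\tilde p_u+c$. Since $S_u(n)\le\hat S(n)+n-j$, it follows that
$$S_u(n)\le(1-\varepsilon)\Gamma\hat S(n)+c.\tag{17}$$
This also holds when $j$ does not exist, because then $n\le c$.

*Layers.* Put $z_l=\rho^l$ and $m_l=\gamma T(z_l-z_{l-1})$. Let $l_0$ be a large integer, chosen below. For $l>l_0$, *layer* $l$ consists of the digits with positions in
$$\big(\gamma T(z_{l-1}-z_{l_0}),\ \gamma T(z_l-z_{l_0})\big].$$
It has at most $m_l+1$ digits. Until $l_0$ is chosen, the constants $c$ do not depend on $l$ or $l_0$.

Layer $l$ is *released* at slot $n$ if $b(n)\ge\gamma T(z_l-z_{l_0})$ and $z_l\le\Gamma\hat S(n)$. Once released, it stays released. It is *active* if, in addition, $\hat S(n)<z_l$. For each active layer, the controller sends
$$w_l(n)=\Big\lceil\frac{\rho m_l}{\max\{z_l-\hat S(n),\ \varepsilon z_l\}}\Big\rceil$$
binary linear combinations of its digits. The coefficients of the $i$-th combination for layer $l$ in slot $n$ are fixed in advance. If $\chi_u(n)=1$, the actuator knows both histories, so it knows the layout of the payload.

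*The payload fits.* Write $\hat S=\hat S(n)$. No layer is active if $\hat S=0$, and otherwise at most $\log_\rho\Gamma+1$ are. The integrand below is decreasing, so
$$\sum_{l\text{ active}}\frac{z_l-z_{l-1}}{\max\{z_l-\hat S,\varepsilon z_l\}}\le\int_{\hat S/\rho}^{\Gamma\hat S}\frac{dz}{\max\{z-\hat S,\varepsilon z\}}=\tilde\Lambda+\frac{\ln\rho}{\varepsilon}.$$
The integral is evaluated by splitting it at $\hat S/(1-\varepsilon)$. By (13b), the payload fits into $T$ frames.

*Enough combinations arrive.* If layer $l$ is not released at slot $n$, then (16) or (17) gives $S_u(n)\le(1-\varepsilon)z_l+c$. So there is a first slot $n_l\ge1$ at which it is released, and $S_u(n_l)\le(1-\varepsilon)z_l+c$.

Both $b$ and $\hat S$ change only after slots with $\chi_y=1$. Hence $\chi_y(n_l-1)=1$, and $\hat S(n_l)\ge S_u(n_l)-1$. With $Z=\max\{z_l-\hat S(n_l),\varepsilon z_l\}$, these two bounds give
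$$z_l-S_u(n_l)\ge Z-c.$$

Thus at least $Z-c$ slots $n\ge n_l$ have $\chi_u(n)=1$ and $S_u(n)<z_l$. In each of them layer $l$ is active, with $w_l(n)\ge\rho m_l/Z$. By the time $S_u$ reaches $z_l$, the actuator therefore has at least
$$\rho m_l(1-c/Z)\ge\rho m_l-c$$
combinations. By (14), this happens within the first $N_l=\lceil z_l/\tilde p_u+c\rceil$ slots. Since $\theta m_l=\theta^2\gamma Tz_l/\rho$, condition (13c) lets us choose $l_0$ so that the number of combinations is at least $m_l+2N_l+2$ for all $l>l_0$.

*The combinations determine the layer.* Choose the coefficients independently and uniformly. The set of received combinations depends only on the values of $(\chi_y,\chi_u)$ in the first $N_l$ slots, and there are at most $4^{N_l}$ such histories.

For each history that arises from an admissible attack, the equations fail to have a unique solution with probability at most
$$2^{m_l+1}\,2^{-(m_l+2N_l+2)}=4^{-N_l}/2.$$
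So one choice of coefficients works for all these histories. Fix such a choice for each layer.

*Conclusion.* The actuator decodes in the guard frame of every slot with $\chi_u=1$. Before slot $n$ it has decoded all layers with $z_l\le S_u(n)$, that is, at least $\gamma TS_u(n)/\rho-c$ digits. By (14), the scheme has throughput $\tilde p_u\gamma T/(\rho T')$. This exceeds $h(\sigma)$ by (13d), and Lem. 1 completes the proof. ∎

Thms. 3 and 4 together show how fast the input channel must be in order to replace ACKs.

**Corollary 1.** Consider system (1) under As. 1–4 with independent attacks. Let $d_y\le1/2$, $g=h(\sigma)/p_u>0$, and $\varepsilon=1-g/(p_yR_y)$.

i) If $\varepsilon\le0$, no ACK-free protocol achieves $\sigma$.

ii) If $\varepsilon>0$, every ACK-free protocol achieving $\sigma$ has
$$R_u\ge g\ln\frac{(1-\varepsilon)d_yd_u}{\varepsilon p_u}.$$

iii) If $\varepsilon>0$ and $R_u>g\Lambda(\varepsilon)$, an ACK-free protocol achieves $\sigma$ for all sufficiently large $\nu_f$.

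As $\varepsilon\to0$, both bounds equal $g(\ln(1/\varepsilon)+O(1))$, where the $O(1)$ term is bounded in terms of $d_y$ and $d_u$ only. If $h(0)>0$, the same statements hold for exponential stabilizability with $g=h(0)/p_u$.

*Proof.* Parts i) and ii) follow by rearranging (9). For iii), note that $\bar R=p_yR_y$, and apply Thm. 4 with a slightly smaller $\varepsilon$. The asymptotic form follows from the definition of $\Lambda$. The last assertion holds because the right side of (9) increases with $g$ and the inequality (12) is strict. ∎

*Remark 3.* With ACKs, any $R_u>g$ suffices, however small $\varepsilon>0$ is. The factor $\ln(1/\varepsilon)$ is therefore the cost of doing without them. Thm. 4 also allows $d_y+d_u\ge1$, where an attacker may keep the two channels from ever being open in the same frame.

## V. Numerical Example

We evaluate the conditions for the batch reactor as printed in [1, Sec. V]. It has two inputs, two outputs, $\Delta=0.2$ and $\eta=2$. Its characteristic polynomial is approximately
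$$\lambda^4+11.668\lambda^3+31.582\lambda^2-50.750\lambda-133.083.$$
The only unstable root is $\lambda\approx1.9956$, so $h(0)\approx0.5758$ bits per frame.

For shared attacks, the bound reported in [1] tends to $d\approx0.2707-0.5544/\nu_f$ as the quantization levels tend to infinity. Condition (7) gives the following thresholds for every $\nu_f$.

| $\min\{R_y,R_u\}$ in bits per frame | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Threshold for $d$ | 0.424 | 0.712 | 0.856 | 0.928 |

Next, take independent attacks with $d_y=d_u=1/2$, so that $g=h(0)/p_u\approx1.1516$. By Thm. 2, $N_y=4$ is insufficient, while $N_y=5$ and $N_u=3$ suffice with ACKs.

Without ACKs, $N_y=5$ fails whenever $R_u\le4$, since the left side of (9) is at most $1.161$ and the right side exceeds $1.169$. On the other hand, (12) holds for small $\sigma$ with $N_y=5$, $R_u=8$ and $\varepsilon=0.007$, for which $\Lambda(\varepsilon)\approx6.66$. So eight input bits per frame replace the ACKs when $\nu_f$ is large enough.

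## VI. Conclusions

We studied noise-free linear plants controlled over two quantized channels under cumulative DoS constraints. For shared attacks, the sufficient condition of [1] was replaced by a necessary and sufficient one. For independent attacks, the exact ACK-based threshold was found, and ACK-free protocols were shown to fall strictly below it. When $d_y\le1/2$ and the attack frequency is small enough, a faster input channel recovers the ACK-based output rate up to any margin $\varepsilon$, at an input rate that grows as $\ln(1/\varepsilon)$.

Three questions about independent attacks without ACKs remain open here: the exact threshold at a fixed input rate, its dependence on the attack frequency, and whether the ACK-based output rate can be approached for $1/2<d_y\le1-1/e$.
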